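# A Queueing Law for Small-Noise Particle Filtering of a Class of Piecewise Deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles are needed to filter a piecewise deterministic Markov process (PDMP) from accurate measurements. The process has $d$ continuous coordinates, which do not jump, and $m$ functions of them are recorded at times $1,\dots,n$ with Gaussian noise of standard deviation $\tau$. The data come from the model. We impose a rank condition, which we verify for linear systems under Kalman-type conditions and for almost every member of any analytic family containing such a system. As $\tau\to0$ with $n$ fixed, the answer is given by a queue with $d$ places, in which jumps arrive and each observation serves up to $m$ of them. The queue length is the dimension of the filter at the true state, at scale $\tau$. With $\tau^{-\kappa}\ll S\ll\tau^{-\kappa-1}$ particles, $\kappa$ an integer, and an Euler step $o(\tau)$, the total variation error of the bootstrap filter on path space tends to $\mathbb P(K_n>\kappa)$. Here $K_n$ is the largest prominence of a peak of the walk that drives the queue, capped at $d$. Scalar observations can therefore require $\tau^{-d}$ particles, and looking $q$ observations ahead lowers the exponent by at most $mq$. For a constant jump rate $\lambda$, the uncapped exponent grows like $\log n$ if $\lambda\neq m$ and like $\sqrt n$ if $\lambda=m$.

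## 1 Introduction

A PDMP [4] follows a differential equation whose right-hand side is switched at random times. A standard example is the voltage of a neuron whose ion channels open and close at random. Particle methods for such signals are developed in [8, 17]. Jasra, Kamatani and Maama [11], building on [12], treat the case in which the equation must be discretized, and they bound the error of a multilevel particle filter. Their constants depend on upper and lower bounds for the observation density, so they do not show how the cost depends on the accuracy of the sensor. In their examples the noise is small: its standard deviation is below $0.5$ mV, while the reversal potentials are tens of millivolts or more apart.

We ask how the number of particles must grow as the noise level $\tau$ tends to zero. For one step of a linear Gaussian model, the cost of importance sampling grows as a power of $1/\tau$ set by the number of observed directions [1]. This suggests $\tau^{-m}$ particles for $m$-dimensional observations. It also suggests that the difficulty can be removed by steering the particles towards the data, for instance by sampling on manifolds as in [19].

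Neither suggestion is correct for PDMPs in general. Each jump brings one unknown real number, its time, and each accurate observation brings $m$ equations. After a burst of jumps, several unknowns remain undetermined. If a quiet period follows, later observations determine them, and the particles must already contain the right values. The unknowns thus wait in a queue. The queue has $d$ places, because the past acts on the future only through the mode and $d$ real coordinates.

We prove four results for data drawn from the model. The first three assume a rank condition, (A1), and hold as $\tau\to0$ with $n$ fixed.

1. The filter gives mass of order $\tau^{D_n}$ to the ball of radius $\tau$ around the true state, where $D_n$ is the queue length (Theorem 3.1).
2. With $\tau^{-\kappa}\ll S\ll\tau^{-\kappa-1}$ particles and an Euler step $o(\tau)$, the bootstrap filter loses exactly those paths for which an explicit function $K_n$ of the jump counts exceeds $\kappa$. Its errors for the likelihood and for the law of the path both tend to $\mathbb P(K_n>\kappa)$ (Theorem 3.2).
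3. No particle method that proposes without seeing the current observation has a smaller limiting error on path space. Seeing $q$ more observations lowers the exponent by at most $mq$ (Theorem 3.3).
4. For a constant jump rate $\lambda$, and until it reaches the cap $d$, $K_n$ grows like $\log n$ when $\lambda<m$ or $\lambda>m$, and like $\sqrt n$ when $\lambda=m$ (Theorem 3.4). In this sense the problem is hardest when unknowns and equations arrive at the same rate.

Several ingredients are borrowed. Counting samples against unknowns is the idea behind signals with a finite rate of innovation [16]. Related dimension counts for processes with mixed discrete and continuous inputs appear in [2, 18]. For a chain of integrators, our rank computation amounts to the Schoenberg–Whitney theorem [15]. The passage from likelihood ratios to sample sizes is the truncation argument of Chatterjee and Diaconis [3], combined with the usual martingale decomposition [5], and we claim no novelty for it. Lower bounds for particle methods that do not look ahead are proved, in a different setting, in [9]. The random walk arguments are classical [7, 10, 14]. To our knowledge, the description of the filter by a queue, the resulting sample size and its transition at $\lambda=m$ are new.

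Section 2 defines the model, the queue and the algorithm. Section 3 contains the theorems, and Section 4 applies them to examples. The rank condition and the supporting lemmata are in the appendix.

## 2 Model and Methodology

### 2.1 Process

Let $\mathsf U$ be countable and $\mathsf X=\mathsf U\times\mathbb R^d$. The process $X_t=(U_t,V_t)$ starts from a fixed point $x_0$. Between jumps the mode $U_t$ is constant and $\dot V_t=f(U_t,V_t)$. Jumps occur at rate $\lambda(X_t)$. A jump from $x$ leaves $V$ unchanged and moves the mode to $u'$ with probability $Q(x,u')$. We call the transition $u\to u'$ *allowed* if $Q((u,v),u')>0$ for some $v$.

The data are
$$Y_j=Z_j+\tau\xi_j,\qquad Z_j=h(V_j)\in\mathbb R^m,\qquad j=1,2,\dots,$$
where the $\xi_j$ are independent standard Gaussian vectors, independent of $X$. The same $X$ and $\xi$ are used for all $\tau\in(0,1]$. The following holds throughout.

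**(D1)** Each $f(u,\cdot)$ is $C^1$ and globally Lipschitz, and $h$ is $C^1$. The functions $\lambda$ and $Q$ are continuous in $v$, with $0<\lambda\le\lambda^\star<\infty$ and $Q((u,v),u)=0$.

#### 2.1.1 Skeletons and Discretization

The *skeleton* $\omega_n=(t_1,u_1,\dots,t_k,u_k)$ lists the jump times in $(0,n]$ and the modes entered. It determines the path on $[0,n]$, and $\omega_p$ denotes its restriction to $(0,p]$. With respect to Lebesgue and counting measure it has density
$$\exp\Big\{-\int_0^n\lambda(X_s)\,ds\Big\}\prod_{i=1}^k\lambda(X_{t_i-})\,Q(X_{t_i-},u_i).\tag{2.1}$$

Let $N_j$ be the number of jumps in $(j-1,j]$. A *cell* consists of the skeletons with given counts $N_{1:n}$, a given sequence of allowed transitions, and no jump at an integer time. We identify it with an open convex subset of $\mathbb R^k$, or with a point if $k=0$. There are countably many cells, and $\omega_n$ almost surely lies in one. On a cell, $V_j$ is a $C^1$ function of the jump times, and for $t_i<j$
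$$\partial V_j/\partial t_i=J(t_i,j)\,\{f(u_{i-1},V_{t_i})-f(u_i,V_{t_i})\},\tag{2.2}$$
where the invertible matrix $J(t_i,j)$ is the derivative of the flow from time $t_i$ to time $j$.

The level $l$ model replaces the flow by the Euler polygon with step $\Delta_l=2^{-l}$, restarted at jumps and at integer times. It can be simulated by thinning [11, 12], and its skeleton has density (2.1) evaluated along the polygon. A superscript $l$ marks the objects of this model.

### 2.2 Filter and Queue

Write $g(x,y)$ for the observation density and $\mathsf p$ for joint and conditional densities. Let $\pi_n$ and $\Pi_n$ be the conditional laws of $X_n$ and of $\omega_n$ given $Y_{1:n}$.

Consider a queue with $d$ places, empty at time $p$. In period $j$, $N_j$ customers arrive, those who find no place are rejected, and then up to $m$ are served. Thus $D_{p,p}=0$ and
$$A_{p,j}=\min\{D_{p,j-1}+N_j,\,d\},\qquad D_{p,j}=(A_{p,j}-m)^+,\qquad r_{p,n}=\sum_{j=p+1}^n(A_{p,j}-D_{p,j}).\tag{2.3}$$
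Here $A_{p,j}$ and $D_{p,j}$ are the lengths before and after service, and $r_{p,n}$ is the number served. We abbreviate $A_j=A_{0,j}$ and $D_j=D_{0,j}$.

Let $R_0=0$ and $R_j=\sum_{i\le j}(N_i-m)$, and define
$$K_n^\infty=m+\max_{0\le i<p\le j\le n}\{R_p-\max(R_i,R_j)\},\qquad K_n=\min\{d,K_n^\infty\}.\tag{2.4}$$
Picture a graph that rises by one at each jump and falls by $m$ at each observation. Then $K_n^\infty$ is its largest *prominence*: the largest $k$ such that the graph climbs by at least $k$ to some point and later descends by at least $k$ from it. For $m=1$, the counts $(1,1,1)$, $(3,0,0)$ and $(3,3,3)$ give $1$, $3$ and $1$.

One always has $0\le K_n\le\min\{d,mn\}$. The upper value has positive probability, since it is attained when $N_1=d$ and $N_2=\dots=N_n=0$.

### 2.3 Particle Filter

We study the particle filter of [11, Algorithm 2] at level $l$, keeping the skeletons.

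> **Algorithm 1 (Particle Filter).**
>
> 1. *Initialize.* Take $S$ empty skeletons and set $p=1$.
> 2. *Sampling.* Extend the skeletons independently over $(p-1,p]$ by the level $l$ dynamics. Call the results $\omega_p^i$, with end states $X_p^{i,l}$.
> 3. *Resampling.* Compute normalized weights $G_p^i\propto g(X_p^{i,l},Y_p)$. If $p<n$, draw $S$ skeletons independently from $\sum_iG_p^i\delta_{\omega_p^i}$, increase $p$ by one and return to step 2.

Its estimates of $\Pi_n$, $\pi_n$ and the likelihood are
$$\Pi_n^{S,l}=\sum_iG_n^i\delta_{\omega_n^i},\qquad \pi_n^{S,l}=\sum_iG_n^i\delta_{X_n^{i,l}},\qquad \hat{\mathsf p}=\prod_{p=1}^n\frac1S\sum_ig(X_p^{i,l},Y_p).$$
Put $W_n=\hat{\mathsf p}/\mathsf p(Y_{1:n})$ and $W_n^l=\hat{\mathsf p}/\mathsf p^l(Y_{1:n})$. With $\|\cdot\|$ the total variation distance (the supremum over events), let
$$\mathcal E_n=\mathbb E\,\big\|\,\mathbb E[\Pi_n^{S,l}\mid Y_{1:n}]-\Pi_n\,\big\|.$$
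This compares the posterior with the law of one path drawn from the output. The probability $\mathbb P$ covers the signal, the data and the algorithm. Under $\mathbb P^l$ the signal and the data come from the level $l$ model instead.

## 3 Theoretical Considerations

Assumption (A1) says that the Jacobian of $Z_{p+1:n}$ with respect to the jump times after $p$ has rank $r_{p,n}$ almost everywhere. This is the largest rank possible. Appendix A.1 states the assumption and gives sufficient conditions for it. We write $a_\tau\asymp b_\tau$ if $a_\tau/b_\tau$ lies between two positive finite constants, which may be random but do not depend on $\tau$.

**Theorem 3.1.** *Assume (A1). For every $n$, almost surely,*
$$\mathsf p(Y_{1:n})\asymp\tau^{r_{0,n}-mn},\qquad \pi_n\big(\{(u,v):|v-V_n|\le\tau\}\big)\asymp\tau^{D_n}.$$

*Proof.* The first claim is part of Lemma A.3. For the second, apply Lemma A.2 to the map $(Z_{1:n},V_n)$, whose rank is $r_{0,n}+D_n$ by Lemma A.1. Take $\Psi(z,v)=\phi(\xi_{1:n}-z)\mathbb I\{|v|\le1\}$, where $\phi$ is the standard Gaussian density. The numerator in Bayes' formula is then $\asymp\tau^{r_{0,n}+D_n-mn}$, and we divide by $\mathsf p(Y_{1:n})$. ∎

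The next theorem is the main result.

**Theorem 3.2.** *Assume (A1). Fix $n$ and an integer $\kappa\ge0$. Let $S$ and $l$ depend on $\tau$ so that, as $\tau\to0$,*
$$S\tau^\kappa\to\infty,\qquad S\tau^{\kappa+1}\to0,\qquad \Delta_l/\tau\to0.$$
*Then, for every bounded continuous $\varphi:\mathsf X\to\mathbb R$,*
$$W_n\,\pi_n^{S,l}(\varphi)\longrightarrow\mathbb E\big[\varphi(X_n)\,\mathbb I\{K_n\le\kappa\}\mid Z_{1:n}\big]\quad\text{in probability},\tag{3.1}$$
*and*
$$\lim_{\tau\to0}\mathcal E_n=\lim_{\tau\to0}\tfrac12\,\mathbb E|W_n-1|=\mathbb P(K_n>\kappa).\tag{3.2}$$
*If $\kappa\ge\min\{d,mn\}$, the condition $S\tau^{\kappa+1}\to0$ may be omitted.*

*Proof.* Put $a=(S\tau^\kappa)^{-1/2}\to0$ and $b=(S\tau^{\kappa+1})^{-1/2}\to\infty$. With the likelihood ratios of (A.1), define the data-dependent sets of skeletons
$$\mathsf E_c=\{\omega_n:\max_{p\le n}H^l_{p,n}(\omega_p)\le cS\}.$$
By Lemmata A.3, A.4 and A.8, the variable $\log\{\tau^{K_n}\max_pH^l_{p,n}(\omega_p)\}$ is bounded in probability as $\tau\to0$. Since $\tau^{-\kappa}\ll aS\le bS\ll\tau^{-\kappa-1}$, both $\mathsf E_a$ and $\mathsf E_b$ differ from $\{K_n\le\kappa\}$ by events of vanishing probability. By Lemma A.8, such statements hold under $\mathbb P$ if and only if they hold under $\mathbb P^l$.

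We may assume $|\varphi|\le1$. Regard $F=\varphi(X_n^l)$ as a function of the skeleton, and split $W_n^l\Pi_n^{S,l}(F)$ into the contributions of $\mathsf E_a$, $\mathsf E_b\setminus\mathsf E_a$ and $\mathsf E_b^c$. Under $\mathbb P^l$:

- The first differs from $\Pi_n^l(F\mathbb I_{\mathsf E_a})$ by at most $n\sqrt a$ in mean, by Lemma A.5.
- The second has mean modulus at most $\mathbb P^l(\mathsf E_b\setminus\mathsf E_a)$, by the unbiasedness in Lemma A.5.
- The third is zero with probability at least $1-n/b$. Indeed, by Lemma A.6 with $q=0$, with this probability no particle lies in $\mathsf E_b^c$.

Hence $W_n^l\pi_n^{S,l}(\varphi)-\Pi_n^l(F\,\mathbb I\{K_n\le\kappa\})\to0$ in probability. Lemma A.8 lets us replace $W_n^l$, $\Pi_n^l$ and $F$ in this expression by $W_n$, $\Pi_n$ and $\varphi(X_n)$. Lemma A.7 then gives (3.1).

Taking $\varphi=1$ shows that $W_n$ and $W_n^l$ tend to $\mathbb P(K_n\le\kappa\mid Z_{1:n})$. By Lemma A.5, $\mathbb EW_n=\int\mathsf p^l(y)\,dy=1$. So bounded convergence gives
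$$\tfrac12\mathbb E|W_n-1|=\mathbb E(1-W_n)^+\to\mathbb P(K_n>\kappa).$$

For any set $\mathsf B$ of skeletons, unbiasedness gives
$$\Pi_n^l(\mathsf B)-\mathbb E[\Pi_n^{S,l}(\mathsf B)\mid Y_{1:n}]=\mathbb E[(W_n^l-1)\Pi_n^{S,l}(\mathsf B)\mid Y_{1:n}]\le\mathbb E[(W_n^l-1)^+\mid Y_{1:n}].$$
The right side equals $\mathbb E[(1-W_n^l)^+\mid Y_{1:n}]$. Thus $\mathcal E_n\le\mathbb E(1-W_n^l)^++\mathbb E\|\Pi_n^l-\Pi_n\|$, which tends to $\mathbb P(K_n>\kappa)$. Conversely, $\mathcal E_n\ge\mathbb P(\mathsf E_b^c)-\mathbb E\,\Pi_n^{S,l}(\mathsf E_b^c)$, which has the same limit.

If $\kappa\ge\min\{d,mn\}$, then $K_n\le\kappa$ always, and the proof works with any $b\to\infty$. ∎

By (3.1), on the event $\mathbb P(K_n\le\kappa\mid Z_{1:n})>0$ the algorithm converges to the noiseless filter of a different signal, namely the PDMP conditioned on $K_n\le\kappa$. On this event independent runs agree with one another in the limit, so repeating the algorithm does not reveal the error. Section 4.2 shows that the limit can be wrong for a fixed test function.

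We next consider other algorithms. Say that a method has *width $S$ and look-ahead $q$* if the following holds for each $p\le n-q$. The method forms a list of at most $S$ skeletons on $(0,p]$, using only $Y_{1:p+q-1}$ and independent randomness, and every skeleton that it finally outputs extends a member of this list.

Algorithm 1 has $q=0$, with any resampling rule. So does the multilevel filter of [11], with $S$ the total number of fine and coarse particles. Proposals guided by the current observation have $q=1$, and block sampling [6] has $q$ equal to the block length.

**Theorem 3.3.** *Assume (A1). Fix $n$ and integers $\kappa,q\ge0$, and let $S\tau^{\kappa+1}\to0$. There are data-dependent sets $\mathsf B_\tau$ of skeletons with*
$$\liminf_{\tau\to0}\mathbb E\,\Pi_n(\mathsf B_\tau)\ge\mathbb P(K_n>\kappa+mq),$$
*such that the probability of outputting any skeleton in $\mathsf B_\tau$ tends to zero, uniformly over methods of width $S$ and look-ahead $q$.*

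*Proof.* Let $b=(S\tau^{\kappa+1})^{-1/2}$. Let $\mathsf B_\tau$ be the set on which $H_{p,n}(\omega_p)/H_{p,p+q-1}(\omega_p)>bS$ for some $p\le n-q$. By Lemma A.6, a method reaches this set with probability at most $n/b$.

Suppose that the true skeleton has $K_n>\kappa+mq$. By Lemma A.4, $K_{p,n}>\kappa+mq$ for some $p$. Since $K_{p,j}\le m(j-p+1)$ for all $j$, we have $p\le n-q$ and $K_{p,n}-K_{p,p+q-1}\ge\kappa+1$. By Lemma A.3, the true skeleton then almost surely lies in $\mathsf B_\tau$ for all small $\tau$. Fatou's lemma completes the proof. ∎

When $\lambda$ is constant, the $N_j$ are independent Poisson variables. The limit (3.2) then depends only on $(\lambda,m,d,n,\kappa)$, and not on $f$, $h$ or $Q$.

**Theorem 3.4.** *Let $\lambda$ be constant and let $n\to\infty$.*

1. *If $\lambda\ne m$, then $K_n^\infty/\log n\to1/|\theta|$ in probability, where $\theta$ is the nonzero root of $\lambda(e^\theta-1)=m\theta$.*
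2. *If $\lambda=m$, then $K_n^\infty/\sqrt{mn}$ converges in law to $\zeta^{-1/2}$, where $\mathbb Ee^{-s\zeta}=(\cosh\sqrt{2s})^{-2}$ for $s\ge0$.*

The proof is in Appendix A.2. For large $\kappa<d$, it follows that the limiting error (3.2) passes from $0$ to $1$ at $n=e^{(|\theta|+o(1))\kappa}$ if $\lambda\ne m$, but at $n$ of order $\kappa^2/m$ if $\lambda=m$. With rare jumps, long queues seldom form. With frequent jumps they seldom drain, and new jumps keep supplying the freedom needed to fit the data.

These results have two limits of scope. First, $\tau\to0$ is taken before $n\to\infty$, and we give no rate that is uniform in $n$ or $d$. Second, Theorem 3.3 does not cover methods that may revise arbitrarily old jumps, and we do not claim that it is sharp for $q\ge1$.

## 4 Examples

### 4.1 Biological Neuron Models

#### 4.1.1 The Morris–Lecar Model

In the first example of [11], $d=m=1$, $h(v)=v$ and, up to a positive factor,
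$$f(u,v)=-\bar g_{Ca}M_\infty(v)(v-E_{Ca})-\bar g_K\tfrac{u}{N_c}(v-E_K)-\bar g_L(v-E_L)+I_{\rm ext}.$$
Here $u$ of the $N_c$ channels are open, and $M_\infty$ is a logistic function. We rescale time so that observations are one unit apart. For the parameters of [11], the voltage starts in $(E_K,E_{Ca})$ and the drift points inwards at both ends. The rates may therefore be truncated outside this interval, and (D1) holds.

Since $V_t\ne E_K$, the derivatives (2.2) are nonzero. Take one jump from each period that contains one, together with the observation ending that period. This gives a nonsingular triangular submatrix of size $r_{p,n}$. So (A1) holds, by the upper bound in Lemma A.1. Here $K_n=1$ as soon as a jump has occurred, and the threshold for $S$ is $1/\tau$.

#### 4.1.2 A Cable with One Electrode

Now take $d$ compartments in a row, with the electrode in the first and the random channels in the last. Let $h(v)=v_1$ and
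$$f(u,v)=\Gamma v+b-\tfrac{u}{N_c}(\vartheta_1v_d-\vartheta_2)\mathbf e_d-\vartheta_3M_\infty(v_1)(v_1-E_{Ca})\mathbf e_1,$$
where $\vartheta=(\bar g_K,\bar g_KE_K,\bar g_{Ca})$. The matrix $\Gamma$ is symmetric and tridiagonal, with positive entries next to the diagonal. The jump rates are arbitrary subject to (D1).

At $\vartheta=(0,1,0)$ the model is linear, and $\mathbf e_d,\Gamma\mathbf e_d,\dots,\Gamma^{d-1}\mathbf e_d$ span $\mathbb R^d$. Moreover $\Gamma$ has simple real eigenvalues, and its eigenvectors have nonzero first entries. The rows $\mathbf e_1^\top e^{j\Gamma}$, $0\le j<d$, are therefore independent, by the Vandermonde determinant. Proposition A.1 gives (A1) for almost every $(\bar g_K,E_K,\bar g_{Ca})$.

For these parameters, $n\ge d$ and $\Delta_l=o(\tau)$, we conclude that $\mathcal E_n\to0$ if $S\tau^d\to\infty$, and $\liminf\mathcal E_n>0$ if $S\tau^d\to0$. The threshold is $\tau^{-d}$ although only one voltage is recorded.

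### 4.2 A Tracking Model with a Wrong Filtering Mean

Let $\mathsf U=\{0,1\}$, let $\lambda$ be constant, and take $f(u,v)=(v_2,u)$, $h(v)=v_1$ and $x_0=(0,0,0)$. The position is observed and the acceleration is switched on and off. Proposition A.1 gives (A1). Take $n=2$, $\tau^{-1}\ll S\ll\tau^{-2}$ and $\Delta_l=o(\tau)$. The paths that are lost form the event
$$\mathsf L=\{K_2=2\}=\{N_1\ge2,\ N_2=0\}.$$
Let $\varphi$ be the velocity, clipped to $[0,2]$. From $Z_j=\int_0^j(j-s)U_s\,ds$ we get
$$\varphi(X_2)=Z_2-Z_1+\int_1^2(s-1)U_s\,ds.$$
So $\varphi(X_2)\ge Z_2-Z_1$, strictly if $N_2=1$. A path in $\mathsf L$ with $Z_2-Z_1<1/2$ has $U=0$ on $(1,2)$, and hence $\varphi(X_2)=Z_2-Z_1$.

Consider the event $\mathsf F=\{N_1=2,\ N_2=0,\ t_2-t_1<1/2\}\subset\mathsf L$, which has positive probability. Almost surely on $\mathsf F$, $Z_2-Z_1<1/2$ and $\mathbb P(\mathsf L\mid Z_{1:2})>0$.

We claim that also $\mathbb P(N_2=1\mid Z_{1:2})>0$ almost surely on $\mathsf F$. On the cell with counts $(2,0)$, the map $(t_1,t_2)\mapsto Z_{1:2}$ has determinant $t_1-t_2\neq0$. So on this cell $Z_{1:2}$ has a positive density on an open set $O$, the image of the cell. A third jump at $t_3\in(1,2)$ adds $(0,(2-t_3)^2/2)$, which can be arbitrarily small. Hence the cell with counts $(2,1)$ also gives a positive density on $O$, and the claim follows.

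On $\mathsf F$, (3.1) gives $\pi_2^{S,l}(\varphi)\to\mathbb E[\varphi(X_2)\mid Z_{1:2},\mathsf L^c]>Z_2-Z_1$. By Lemma A.7, $\pi_2(\varphi)$ tends to a proper convex combination of these two numbers. The particle filter therefore overestimates the velocity by an amount that does not vanish, even though $S\gg\tau^{-m}$.

## Appendix A: Proofs

Section A.1 states the rank condition and verifies it for a large class of models. Section A.2 derives the powers of $\tau$ and their growth in $n$. Section A.3 collects the estimates for particle systems, and Section A.4 controls the discretization.

### A.1 Assumptions

**(A1)** For all $0\le p<n$ and every cell of horizon $n$, the Jacobian of $Z_{p+1:n}$ with respect to the jump times in $(p,n)$ has rank $r_{p,n}$ at Lebesgue-almost every point of the cell.

This involves only $f$, $h$, $x_0$ and the set of allowed transitions.

**Lemma A.1.** *At every point of a cell, the ranks of $Z_{p+1:n}$ and $(Z_{p+1:n},V_n)$ with respect to the jump times in $(p,n)$ are at most $r_{p,n}$ and $r_{p,n}+D_{p,n}$. Under (A1), both bounds are attained on an open subset of full measure.*

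*Proof.* Let $\rho_j$ and $\tilde\rho_j$ be the ranks of $Z_{p+1:j}$ and $(Z_{p+1:j},V_j)$, so that $\rho_p=\tilde\rho_p=0$. The vector $V_j$ is a $C^1$ function of $V_{j-1}$ and of $N_j$ new jump times, and $Z_j=h(V_j)$ has $m$ coordinates. Hence
$$\tilde\rho_j\le\min\{\tilde\rho_{j-1}+N_j,\ \rho_{j-1}+d\},\qquad\rho_j\le\min\{\tilde\rho_j,\ \rho_{j-1}+m\}.$$
By (2.3), the pair $(r_{p,j},\,r_{p,j}+D_{p,j})$ satisfies these relations with equality. The bounds follow by induction.

Now assume (A1), and extend the cell by $d$ periods without jumps. The queue empties, so $r_{p,n+d}=r_{p,n}+D_{p,n}$. On the extended cell, $Z_{p+1:n+d}$ is a $C^1$ function of $(Z_{p+1:n},V_n)$. So the second bound is also attained almost everywhere. The set on which the bounds are attained is open, because rank is lower semicontinuous. ∎

**Proposition A.1.**

1. *Let $f(u,v)=\Gamma v+b_u$ and $h(v)=Cv$. Suppose that, for each allowed transition $u\to u'$, the vectors $\Gamma^j(b_u-b_{u'})$, $0\le j<d$, span $\mathbb R^d$. List the rows of $C,Ce^\Gamma,Ce^{2\Gamma},\dots$ in order as $\alpha_1,\alpha_2,\dots$, and suppose that $\alpha_1,\dots,\alpha_d$ are independent. Then (A1) holds.*
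2. *Let $(f_\vartheta,h_\vartheta)$ satisfy (D1) and be jointly real analytic in $(\vartheta,v)$, where $\vartheta$ ranges over a connected open subset of a Euclidean space. Keep $x_0$ and the allowed transitions fixed. If (A1) holds for one $\vartheta$, then it holds for almost every $\vartheta$.*

*Proof.* (1) Call a subspace $E\subset\mathbb R^d$ of dimension $k$ *good* if the forms $\alpha_1,\dots,\alpha_k$ are independent on $E$. A good subspace has two properties.

(a) Let $k<d$ and $w(t)=e^{(j-t)\Gamma}(b_u-b_{u'})$. Then $E+\mathbb Rw(t)$ is good, of dimension $k+1$, for almost every $t$. Indeed, $(\alpha_1,\dots,\alpha_{k+1})$ maps $\mathbb R^d$ onto $\mathbb R^{k+1}$ and maps $E$ onto a hyperplane. The preimage of this hyperplane is a proper subspace. By the spanning condition the analytic curve $w$ is not contained in it, so $w$ meets it only at isolated times. At all other times $E+\mathbb Rw(t)$ is mapped onto $\mathbb R^{k+1}$.

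(b) The matrix $C$ has rank $\min\{k,m\}$ on $E$, and $e^\Gamma(E\cap\ker C)$ is good, of dimension $(k-m)^+$. This is clear for $k\le m$. For $k>m$, the forms $\alpha_{m+1},\dots,\alpha_k$ are independent on $E\cap\ker C$, and $\alpha_{i+m}=\alpha_ie^\Gamma$.

Fix $p$. Let $E_j$ be the space of first-order variations of $V_j$ produced by those variations of the jump times after $p$ that leave $Z_{p+1:j-1}$ unchanged to first order. Then $\rho_j-\rho_{j-1}$ is the rank of $C$ on $E_j$. Also $E_p=\{0\}$ and, by (2.2),
$$E_j=e^\Gamma(E_{j-1}\cap\ker C)+\operatorname{span}\{e^{(j-t_i)\Gamma}(b_{u_{i-1}}-b_{u_i}):j-1<t_i<j\}.$$
Add the vectors in order of time. The subspace to which each is added depends only on earlier jump times. By (a), (b), Fubini's theorem and induction, $E_j$ is good and has dimension $A_{p,j}$ almost everywhere. So $\rho_j-\rho_{j-1}=\min\{A_{p,j},m\}$, which is (A1).

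(2) Fix a cell and $p$, with $r_{p,n}\ge1$. Some minor of size $r_{p,n}$ is nonzero at one point $(\vartheta,t)$. This minor is analytic on the product of the parameter set and the cell, which is connected. Its zero set is therefore null. Fubini's theorem, the upper bound of Lemma A.1 and a countable union complete the proof. ∎

Models as in part 1 exist for all $d$, $m$ and $\mathsf U$. Take $\Gamma=\operatorname{diag}(1,\dots,d)$ and $C_{ik}=e^{(i-1)k/m}$, and let the $b_u$ be distinct multiples of $(1,\dots,1)^\top$. Both conditions then reduce to Vandermonde determinants. So (A1) holds at almost every point of the segment joining any analytic model to this one.

### A.2 Rate Proofs

We use the differentiation theorem [13, Theorem 2.12]. For finite Borel measures $\mu$ and $\sigma$ on a Euclidean space, the ratio $\mu(B(z,\rho))/\sigma(B(z,\rho))$ has a finite limit as $\rho\to0$ for $\sigma$-almost every $z$. If $\mu\ll\sigma$, the limit is $d\mu/d\sigma$. Here $B(z,\rho)$ is the closed ball.

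**Lemma A.2.** *Let $\nu$ be a probability measure on a countable disjoint union of open subsets of Euclidean spaces, points included, and absolutely continuous on each. Let $\Theta$ map this union to a Euclidean space and be $C^1$ on each piece. Suppose that the rank $r(t)$ of its derivative is constant near $\nu$-almost every $t$. Then, for $\nu$-almost every $t$,*
$$\int\Psi\big(\{\Theta(t')-\Theta(t)\}/\tau\big)\,\nu(dt')\asymp\tau^{r(t)}$$
*for every measurable $\Psi\ge0$ with $\inf_{|z|\le1}\Psi(z)>0$ and $\sup_ze^{|z|}\Psi(z)<\infty$.*

*Proof.* Let $\mu$ be the image of $\nu$ under $\Theta$. By the constant rank theorem, a set of full measure is covered by countably many open sets $O$ on which $\Theta=\psi\circ\mathrm{pr}\circ\chi$. Here $\chi$ is a $C^1$ diffeomorphism, $\mathrm{pr}$ is the projection onto the first $r$ coordinates, and $\psi$ is bi-Lipschitz on an open ball of $\mathbb R^r$.

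Fix $O$. Let $\sigma$ be the image under $\psi$ of Lebesgue measure on the ball, or a point mass if $r=0$. Then $\sigma(B(z,\rho))$ is of exact order $\rho^r$ as $\rho\to0$, for every $z\in\Theta(O)$. The image $\mu_O$ of $\nu|_O$ satisfies $\mu_O\le\mu$ and $\mu_O\ll\sigma$. So, for $\mu_O$-almost every $z$,
$$0<\frac{d\mu_O}{d\sigma}(z)\le\lim_{\rho\to0}\frac{\mu(B(z,\rho))}{\sigma(B(z,\rho))}<\infty.$$

It follows that for $\nu$-almost every $t$, with $z=\Theta(t)$ and $r=r(t)$, there is a finite $c$ such that $\mu(B(z,\rho))\le c\rho^r$ for all $\rho>0$, and $\mu(B(z,\rho))\ge\rho^r/c$ for $\rho\le1$. Restricting the integral to the ball of radius $\tau$ gives the lower bound. Summing over shells of width $\tau$ bounds it above by a multiple of $\tau^r\sum_{j\ge0}e^{-j}(j+1)^r$. ∎

For $1\le p\le j$ and any skeleton $w$ on $(0,p]$, define
$$H_{p,j}(w)=\frac{\mathsf p(Y_{p:j}\mid\omega_p=w)}{\mathsf p(Y_{p:j}\mid Y_{1:p-1})},\qquad K_{p,j}=r_{0,j}-r_{0,p-1}-r_{p,j}.\tag{A.1}$$
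The numerator is defined for every $w$ by restarting the process from the end state of $w$. We set $H_{p,p-1}=1$ and $K_{p,p-1}=0$.

**Lemma A.3.** *Assume (A1). Almost surely, $\mathsf p(Y_{p+1:j}\mid\omega_p)\asymp\tau^{r_{p,j}-m(j-p)}$ for $0\le p<j$, and $H_{p,j}(\omega_p)\asymp\tau^{-K_{p,j}}$ for $1\le p\le j$.*

*Proof.* Let $\nu$ be the law of the skeleton on $(p,j]$ given $\omega_p$, and let $\Theta=Z_{p+1:j}$. By (2.1), Lemma A.1 and Fubini's theorem, Lemma A.2 applies for almost every $\omega_p$. With $\Psi(z)=\phi(\xi_{p+1:j}-z)$, its integral equals $\tau^{m(j-p)}\mathsf p(Y_{p+1:j}\mid\omega_p)$. This proves the first claim.

Since $g(X_p,Y_p)=\tau^{-m}\phi(\xi_p)$, the numerator of $H_{p,j}(\omega_p)$ is $\asymp\tau^{r_{p,j}-m(j-p+1)}$. The denominator is $\mathsf p(Y_{1:j})/\mathsf p(Y_{1:p-1})\asymp\tau^{r_{0,j}-r_{0,p-1}-m(j-p+1)}$. ∎

**Lemma A.4.** *For all counts $N_{1:n}$, $\ \max_{1\le p\le n}K_{p,n}=K_n$.*

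*Proof.* Fix $p$. We compare the queue $(A_j,D_j)$ with the restarted queue $(A_j',D_j')=(A_{p,j},D_{p,j})$, where $A_p'=0$. Let $s_j$ and $s_j'$ be the numbers served at time $j$. The recursion (2.3) is monotone, so $A_j\ge A_j'$, $D_j\ge D_j'$ and $s_j\ge s_j'$. Hence $K_{p,j}=\sum_{i=p}^j(s_i-s_i')$ is nondecreasing in $j$.

Next, $D_i-D_i'=A_i-A_i'-(s_i-s_i')$ and $A_{i+1}-A_{i+1}'\le D_i-D_i'$. The last relation is an equality when the original queue rejects nobody in period $i+1$. Summing gives
$$K_{p,j}\le A_p-(D_j-D_j'),\tag{A.2}$$
with equality if the original queue rejects nobody in periods $p+1,\dots,j$.

*Upper bound.* We may assume $K_{p,n}>0$. By (A.2), $K_{p,n}\le A_p\le d$. Let $i<p$ be the last time with $D_i=0$. Exactly $m$ customers are served at each time strictly between $i$ and $p$, so $A_p\le m+R_p-R_i$.

Let $j\le n$ be the last time with $s_j>s_j'$. The restarted queue has not been full up to time $j$, since the two queues agree from any such time onwards. Also $s_j'<m$, so $D_j'=0$. It has therefore served all its arrivals, and
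$$K_{p,n}=K_{p,j}\le m(j-p+1)-(N_{p+1}+\dots+N_j)=m+R_p-R_j.$$
These three bounds give $K_{p,n}\le K_n$.

*Lower bound.* Take $(i,p,j)$ attaining the maximum in (2.4). Then $p$ maximizes $R$ over $\{i+1,\dots,j\}$.

We first show that $A_p\ge K_n$. Whenever $A_k<d$, we have $A_k=D_{k-1}+N_k$. For $k\ge2$ this is at least $A_{k-1}+R_k-R_{k-1}$. If $A_k<d$ for all $i<k\le p$, then $A_{i+1}\ge N_{i+1}$, and summing gives $A_p\ge m+R_p-R_i\ge K_n$. Otherwise let $k$ be the last time in this range with $A_k=d$. Then $A_p\ge d+R_p-R_k\ge d$.

If $D_k>0$ for all $p\le k\le j$, the original queue serves $m$ customers at each of these times. The restarted queue serves at most its arrivals, so $K_{p,j}\ge m+R_p-R_j\ge K_n$.

Otherwise let $j'$ be the first time in this range with $D_{j'}=0$. For $p<k\le j'$, induction gives $D_{k-1}+N_k=A_p+R_k-R_p\le d$, so nobody is rejected. Equality in (A.2) gives $K_{p,j'}=A_p\ge K_n$. In both cases, monotonicity gives $K_{p,n}\ge K_n$. ∎

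*Proof of Theorem 3.4.* Let $P_n=\max_{0\le i\le p\le j\le n}\{R_p-\max(R_i,R_j)\}$. Then $P_n\le K_n^\infty\le P_n+m$, so it suffices to study $P_n$.

(1) Reversing time leaves $P_n$ unchanged and changes the sign of the increments. We may therefore assume that the increments $\eta$ have negative mean and that $\mathbb Ee^{\beta\eta}=1$, with $\beta=|\theta|$. The maximal inequality for the martingale $e^{\beta(R_p-R_i)}$, $p\ge i$, and a union bound over $i$ give $\mathbb P(P_n\ge x)\le ne^{-\beta x}$ for $x>0$. This proves the upper bound.

Under the law tilted by $e^{\beta\eta}$, the increments have a mean $\mu>0$. Fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)\log n/(\beta\mu)\rfloor$. The law of large numbers under the tilted law gives, for large $n$,
$$\mathbb P\big(R_k\ge(1-\epsilon)\mu k\big)\ge\tfrac12e^{-(1+\epsilon)\beta\mu k}\ge\tfrac12n^{\epsilon^2-1}.$$
So, with probability tending to one, the walk rises by at least $(1-\epsilon)\mu k$ over one of the $\lfloor n/(2k)\rfloor$ disjoint blocks of length $k$ in $[0,n/2]$. By the strong law, $\min_{p\le n/2}R_p-R_n$ grows linearly in $n$. Hence $P_n\ge(1-\epsilon)\mu k$ with probability tending to one. Now let $\epsilon\to0$.

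(2) The increments have mean zero and variance $m$. The prominence is Lipschitz in the supremum norm and is unchanged by linear interpolation. By Donsker's theorem, $P_n/\sqrt{mn}$ converges in law to the prominence $P$ of a Brownian motion $\mathcal B$ on $[0,1]$.

Let $\zeta_1$ be the first time at which $\mathcal B$ is $1$ above its running minimum. Let $\zeta_2$ be the further time until it is $1$ below its maximum since $\zeta_1$. The prominence on $[0,T]$ is at least $1$ if and only if $\zeta:=\zeta_1+\zeta_2\le T$. By scaling, $\mathbb P(P\ge x)=\mathbb P(\zeta\le x^{-2})$. By the strong Markov property and Lévy's theorem on reflected Brownian motion, $\zeta_1$ and $\zeta_2$ are independent copies of the exit time of $\mathcal B$ from $(-1,1)$. This time has Laplace transform $1/\cosh\sqrt{2s}$. ∎

### A.3 Convergence Proofs

The first two lemmata adapt the argument of [3] to particle systems.

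**Lemma A.5.** *Fix the data, and take expectations over Algorithm 1. Let $F$ be a measurable function of the skeleton with $|F|\le1$. Then $\mathbb E[W_n^l\Pi_n^{S,l}(F)]=\Pi_n^l(F)$. If $F$ vanishes outside $\{\max_pH_{p,n}^l(\omega_p)\le aS\}$, then*
$$\mathbb E\,|W_n^l\Pi_n^{S,l}(F)-\Pi_n^l(F)|\le n\sqrt a.$$

*Proof.* Everything refers to the level $l$ model, and we drop the superscript. Define $W_p$ like $W_n$, from the first $p$ observations, with $W_0=1$. Integrating over the signal with the data held fixed, put
$$F_p(w)=\frac{\mathbb E\big[F(\omega_n)\prod_{j=p}^ng(X_j,y_j)\mid\omega_p=w\big]}{\mathsf p(y_{p:n}\mid y_{1:p-1})},\qquad\mathcal M_p=\frac{W_{p-1}}S\sum_iF_p(\omega_p^i).$$
Let $\mathcal M_0=\Pi_n(F)$, and let $\mathscr F_p$ be generated by the particles up to the sampling step at time $p$. We have
$$F_p(w)=\frac{g(X_p(w),y_p)}{\mathsf p(y_p\mid y_{1:p-1})}\,\mathbb E[F_{p+1}(\omega_{p+1})\mid\omega_p=w].$$
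The resampling and sampling steps therefore make $(\mathcal M_p)$ a martingale. Its last term is $W_n\Pi_n^S(F)$, which proves unbiasedness.

Given $\mathscr F_{p-1}$, the $\omega_p^i$ are independent with a common law $\eta_p$. The condition on $F$ gives $F_p^2\le aS\,H_{p,n}$, so
$$\mathbb E\big[|\mathcal M_p-\mathcal M_{p-1}|\mid\mathscr F_{p-1}\big]\le\sqrt a\;W_{p-1}^{1/2}\,\{W_{p-1}\eta_p(H_{p,n})\}^{1/2}.$$
Both $W_{p-1}$ and $W_{p-1}\eta_p(H_{p,n})$ have mean one, by the martingale property with $F=1$ at horizons $p-1$ and $n$. Apply the Cauchy–Schwarz inequality and sum over $p$. ∎

**Lemma A.6.** *Consider a method of width $S$ and look-ahead $q$, and let $b>0$. With probability at least $1-n/b$, every member $w$ of the $p$th list satisfies $H_{p,n}(w)/H_{p,p+q-1}(w)\le bS$, for all $p\le n-q$. The same holds for $H^l$ under $\mathbb P^l$.*

*Proof.* The ratio equals
$$\frac{\mathsf p(Y_{p+q:n}\mid\omega_p=w,\,Y_{p:p+q-1})}{\mathsf p(Y_{p+q:n}\mid Y_{1:p+q-1})}.$$
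Given $Y_{1:p+q-1}$ and the randomness of the method, the list is fixed and the denominator is the density of $Y_{p+q:n}$. So each ratio has conditional mean one. Markov's inequality and a union bound over at most $nS$ skeletons give the claim. ∎

**Lemma A.7.** *If $F$ is a bounded measurable function of $\omega_n$, then $\Pi_n(F)\to\mathbb E[F\mid Z_{1:n}]$ in mean as $\tau\to0$.*

*Proof.* Write $Y=Y_{1:n}$, $Z=Z_{1:n}$ and $\psi(Z)=\mathbb E[F\mid Z]$. Then $\Pi_n(F)=\mathbb E[\psi(Z)\mid Y]$. For any bounded continuous $\tilde\psi$,
$$\mathbb E|\Pi_n(F)-\psi(Z)|\le2\,\mathbb E|\psi(Z)-\tilde\psi(Y)|\to2\,\mathbb E|\psi(Z)-\tilde\psi(Z)|.$$
The limit can be made arbitrarily small by the choice of $\tilde\psi$. ∎

### A.4 Bias Bounds

**Lemma A.8.** *Let $\tau\to0$ with $\Delta_l/\tau\to0$. Then $X_n^l\to X_n$ on every skeleton. The laws of $(\omega_n,Y_{1:n})$, jointly with the particles, under $\mathbb P$ and $\mathbb P^l$ are at total variation distance $\varepsilon\to0$. Moreover $\mathbb E\|\Pi_n^l-\Pi_n\|\to0$, and both $\mathsf p^l(Y_{1:n})/\mathsf p(Y_{1:n})$ and $H^l_{p,n}(\omega_p)/H_{p,n}(\omega_p)$ tend to one in probability.*

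*Proof.* On a fixed skeleton, Gronwall's inequality gives $\sup_{t\le n}|V_t^l-V_t|=O(\Delta_l)$. So the densities (2.1) converge pointwise, and by Scheffé's lemma the laws of the skeleton converge in total variation. Given the skeleton, the two laws of the data are at distance at most $\min\{1,|Z^l_{1:n}-Z_{1:n}|/\tau\}$, which tends to zero. Given the skeleton and the data, the particles have the same law in both models. Dominated convergence gives $\varepsilon\to0$.

Replacing $\mathsf p^l(y)$ by $\mathsf p(y)$ in the joint law $\mathsf p^l(y)\,dy\,\Pi_n^l(d\omega_n)$ changes it by at most $\varepsilon$. Hence $\mathbb E\|\Pi_n^l-\Pi_n\|\le2\varepsilon$.

For any marginal of $(\omega_n,Y_{1:n})$, the ratio of its two densities satisfies $\mathbb E|\mathsf p^l/\mathsf p-1|\le2\varepsilon$. The last claims follow, because
$$H_{p,n}(\omega_p)=\frac{\mathsf p(\omega_p,Y_{1:n})\,\mathsf p(Y_{1:p-1})}{\mathsf p(\omega_p,Y_{1:p-1})\,\mathsf p(Y_{1:n})}.\qquad∎$$

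A condition on the step size is needed in Theorem 3.2. Assume (A1), let $l\to\infty$, and suppose that $|Z_1^l-Z_1|/\tau\to\infty$ on the skeleton without jumps. Let $z$ be the value of $Z_1$ on that skeleton. On every other cell $Z_1$ has positive rank almost everywhere, so $Z_1\ne z$ almost everywhere. On the event $N_1=0$, Scheffé's lemma and dominated convergence then give $\tau^m\mathsf p^l(Y_1)\to0$, while $\tau^m\mathsf p(Y_1)\asymp1$. Hence $W_1\to0$ in probability on this event, however many particles are used.
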